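# Sharp Error Bounds for the Global Active Subspace Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of the global active subspace method of Yue and Ökten for Lipschitz functions of Gaussian inputs. Besides the sum $\tau$ of the discarded eigenvalues, the existing error bound contains an unestimated Taylor remainder and a factor that grows linearly with the number $d$ of inputs. We prove a bound that contains neither and needs no second derivatives. If $k\le d/2$ directions are kept, the bound is optimal up to an absolute constant, simultaneously in $\tau$, $k$ and $d$. For 1-Lipschitz functions the mean squared error is $O(\sqrt{k\tau})$ in every dimension, and its worst case has order $k^{2/5}\tau^{3/5}$ as $\tau\to0$. Adding at most $k$ coordinate directions makes the bound linear in $\tau$ up to a logarithm.

## 1. Introduction

The active subspace (AS) method approximates a function of $d$ inputs by a function of $k$ linear combinations of them, obtained from the second moment matrix of the gradient. For standard Gaussian inputs, its mean squared error is at most the sum of the discarded eigenvalues (see Constantine et al. [2] and Zahm et al. [10], and Teixeira Parente et al. [7] for other distributions). Yue and Ökten [8] introduced the global active subspace (GAS) method, in which divided differences between independent samples replace the partial derivatives. Their main error bound is
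$$\mathrm E[(F_{gas}-f)^2]\le 2R^2(\tau+C_{U_2})+\kappa_2,\qquad \tau=\lambda_{k+1}+\dots+\lambda_d. \tag{1.1}$$
Here $f$ is Lipschitz and has second derivatives, $2R$ is the diameter of a set of probability $1-\epsilon$, and $\kappa_2=\frac d2(2\epsilon-\epsilon^2)(\sup f-\inf f)^2$. The term $C_{U_2}$ comes from Taylor remainders and is not estimated, so (1.1) does not say whether small eigenvalues guarantee a small error. A later revision of [8], which develops the theory for Gaussian inputs, shows that $C_{U_2}=0$ when the discarded directions are coordinate axes. Yue and Ökten [9] also bound the upper Sobol' index of a single coordinate by means of the GAS matrix. We know of no earlier bound for rotated subspaces that is free of the remainder.

In this paper we prove such a bound for Gaussian inputs. Define
$$\Psi(t)=\min\Big\{1,\ kt+\min\big\{k^{2/5}t^{3/5},\sqrt{t\log 2k}\big\}+\min\big\{t\log d,\sqrt t\big\}\Big\}.$$
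We show that every $L$-Lipschitz function satisfies
$$\mathrm E[(F_{gas}-f)^2]\le KL^2\,\Psi(\tau/L^2), \tag{1.2}$$
with an absolute constant $K$ (Theorem 3.3). For all $d\ge2k$, only the constant can be improved, even among bounded smooth functions (Theorem 5.2). The eigenvalues and the Lipschitz constant therefore certify the GAS approximation, at a rate different from that of the AS method. We also give conditions for a nearly linear rate, and deduce (1.1), up to a constant, with $\log(e/\epsilon)$ in place of $R^2$.

Section 2 defines the method and decomposes its matrix. Section 3 proves the upper bounds, and Section 4 extends them to estimated subspaces and surrogate models. Section 5 gives three examples that establish optimality, and Section 6 concludes.

## 2. Global Active Subspace Method

Throughout, $z$ and $v$ are independent $\mathcal N(0,I_d)$ vectors, $1\le k<d$, and $\gamma$ is the standard normal density on $\mathbb R$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $H^1$ for the Gaussian Sobolev space. The letters $K,c$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$.

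### 2.1. Definition of the GAS Method

For a square-integrable $f:\mathbb R^d\to\mathbb R$, let
$$D_if=\frac{f(z+(v_i-z_i)e_i)-f(z)}{v_i-z_i},\qquad C=\mathrm E[(Df)(Df)^T],$$
where $Df=(D_1f,\dots,D_df)^T$. We assume that $\operatorname{tr}C<\infty$, which holds for Lipschitz $f$. Write $C=U\Lambda U^T$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and $U=[U_1\ U_2]$, where $U_1$ has $k$ columns. (Our $k$ is $d_1$ in [8].)

For an orthogonal projector $P$, put $Q=I-P$ and
$$F_P=\mathrm E[f(z)\mid Qz],\qquad \tau_P=\operatorname{tr}(PC).$$
The GAS method uses $P=U_2U_2^T$, for which $F_P=F_{gas}$ and $\tau_P=\tau$.

We use three standard facts. The first is the conditional Gaussian Poincaré inequality
$$\|g-\mathrm E[g\mid Qz]\|\le\|P\nabla g\|, \tag{2.1}$$
which requires derivatives only along the range of $P$. The second is that $M:=\|f-\mathrm Ef\|_{L^4}$ is at most $KL$ when $f$ is $L$-Lipschitz. The third is that $\Pr(|z_1|>R)\le e^{-R^2/2}$ for $R\ge0$, and $\Pr(|z_1|>R)\asymp\gamma(R)/R$ for $R\ge1$.

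A mean-zero function $h$ of one variable satisfies $h(x)=\mathrm E_v[(x-v)Dh(v,x)]$. By the Cauchy–Schwarz inequality,
$$\mathrm E\big[h(x)^2/(1+x^2)\big]\le\|Dh\|^2. \tag{2.2}$$

### 2.2. Decomposition of the Matrix $C$

Let $\mathrm E_i$ denote expectation given $z_{-i}=(z_j)_{j\ne i}$. Define
$$T_i=\mathrm E[D_if\mid z],\qquad \delta_i=\|D_if-T_i\|^2 .$$
The number $\delta_i$ measures how far $f$ is from being affine in $z_i$. We also need two slopes in the variable $z_i$, and their residuals:
$$m_i=\mathrm E_i[D_if],\quad h_i=f-\mathrm E_if-m_iz_i,\qquad b_i=\mathrm E_i[z_if],\quad r_i=f-\mathrm E_if-b_iz_i .$$
Let $J_*$ be a set of $k$ indices with the largest values of $\delta_i$.

**Lemma 2.1.** *Every orthogonal projector $P$ of rank $d-k$ satisfies*
$$\tau_P=\|PT\|^2+\sum_iP_{ii}\delta_i,\qquad \sum_{i\notin J_*}\delta_i\le\tau_P. \tag{2.3}$$
*Moreover, for every $i$,*
$$\|D_ih_i\|^2\le2\delta_i,\qquad\|m_i-T_i\|^2\le\delta_i,\qquad\|b_i-T_i\|^2\le5\delta_i. \tag{2.4}$$

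*Proof.* Given $z$, the components of $Df$ are independent. Hence $C=\mathrm E[TT^T]+\operatorname{diag}(\delta_i)$, which gives the identity in (2.3). The numbers $P_{ii}$ lie in $[0,1]$ and sum to $d-k$, so $\sum_iP_{ii}\delta_i$ is at least the sum of the $d-k$ smallest $\delta_i$.

Given $z_{-i}$, the function $D_if$ is symmetric in $(v_i,z_i)$. Its orthogonal ANOVA decomposition (see Efron and Stein [5]) therefore has the form
$$D_if=m_i+\phi(z_i)+\phi(v_i)+\psi(v_i,z_i),$$
where $\phi$ and $\psi$ also depend on $z_{-i}$. Thus $T_i-m_i=\phi(z_i)$ and $\delta_i=\|\phi\|^2+\|\psi\|^2$, while $\|D_ih_i\|^2=2\|\phi\|^2+\|\psi\|^2$. This proves the first two bounds in (2.4).

The variable $Z=(v_i-z_i)^2/2$ has mean 1 and variance 2, and $b_i=\mathrm E_i[ZD_if]$. Hence $b_i-m_i=\mathrm E_i[(Z-1)D_ih_i]$, and $\|b_i-m_i\|^2\le4\delta_i$. Since $b_i-m_i$ is orthogonal to $T_i-m_i$, the last bound follows. ∎

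### 2.3. Linearization in a Set of Coordinates

For $J\subseteq\{1,\dots,d\}$, let $\Pi$ be the orthogonal projection that keeps the Hermite terms of degree at most one in each $z_i$, $i\notin J$. For $i\notin J$, the Hermite expansion gives $\partial_i\Pi f=\Pi b_i$. For $i\in J$, the operator $\Pi$ does not act on $z_i$, so it commutes with $\partial_i$, with $D_i$, and with multiplication by $z_i$.

The next lemma uses a truncation argument, as do [8, 9]. For related weighted inequalities, see Chen and Wang [1].

**Lemma 2.2.** *Let $\Delta\ge\sum_{i\notin J}\delta_i$. If $M<\infty$, then*
$$\|f-\Pi f\|^2\le K\Delta\log(e+dM^2/\Delta),$$
*where the right side is zero for $\Delta=0$. If $f$ is $L$-Lipschitz, then also $\|f-\Pi f\|^2\le L\sqrt{11\Delta}$.*

*Proof.* The function $r_i$ consists of the Hermite terms of $f$ of degree at least two in $z_i$. Hence $\|f-\Pi f\|^2\le V:=\sum_{i\notin J}\|r_i\|^2$, and $\|r_i\|^2=\mathrm E[r_ih_i]$. By (2.2), (2.4) and Cauchy–Schwarz,
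$$V^2\le2\Delta\sum_{i\notin J}\mathrm E[(1+z_i^2)r_i^2]. \tag{2.5}$$
We may assume that $\Delta>0$ and $\mathrm Ef=0$. Since $b_i^2\le\mathrm E_i[f^2]$, we have $\|r_i\|_{L^4}\le(2+3^{1/4})M$. Also $\|(z_i^2-A)_+\|\le\sqrt8\,e^{-A/4}$ for $A\ge0$. The sum in (2.5) is therefore at most $(1+A)V+KdM^2e^{-A/4}$. With $A=4\log(e+dM^2/\Delta)$ we get $V^2\le2(1+A)\Delta V+K\Delta^2$, which proves the first claim.

The identity $\|z_ir-\partial_ir\|^2=\|r\|^2+\|\partial_ir\|^2$ implies $\|z_ir\|^2\le2\|r\|^2+4\|\partial_ir\|^2$. Moreover, $2\|r_i\|^2\le\|\partial_ir_i\|^2\le\|\partial_if\|^2$. The sum in (2.5) is thus at most $\frac{11}2L^2$, which proves the second claim. ∎

## 3. Error Analysis

We separate three sources of error.

- The part of $f$ that is not affine in the coordinates outside $J_*$ is controlled by Lemma 2.2.
- The slopes $b_i$ and $m_i$ in the discarded directions are controlled by Lemma 2.1.
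- The residuals $h_i$, $i\in J_*$, are the main difficulty, because $\tau_P$ controls only $P_{ii}\delta_i$ and $P_{ii}$ can be arbitrarily small.

We treat the third source by duality, using the following one-dimensional inequality.

**Lemma 3.1.** *Let $x\sim\mathcal N(0,1)$, let $h\in H^1$, and let $Y$ be bounded and Lipschitz. Then*
$$(\mathrm E[h'Y])^2\le K\|Dh\|^2\,\mathrm E\big[(1+x^4)Y^2+(1+x^2)Y'^2\big]. \tag{3.1}$$
*For $\beta>0$, put $\omega(x)=\min\{\beta/\gamma(x),\sqrt{1+x^2}\}$. Then $\mathrm E[\omega^2]\le K\beta$. For every $A\ge0$, with $\sigma=A+\omega^2$,*
$$(\mathrm E[h'Y])^2\le K\|Dh\|^2\,\mathrm E\Big[\Big(1+x^4+\frac{\omega^2}{\beta^2\sigma}\Big)Y^2+\sigma Y'^2\Big]. \tag{3.2}$$

*Proof.* We may assume that $\mathrm Eh=0$. Since $\mathrm E[h'Y]=\mathrm E[h(xY-Y')]$, inequality (3.1) follows from (2.2) and Cauchy–Schwarz.

*Step 1: an estimate on intervals.* If $G$ is Lipschitz on a bounded interval $I$ and vanishes at its endpoints, then
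$$\Big(\int_Ih'G\Big)^2\le K\iint_{I\times I}(Dh)^2\,\Big(\int_IG^2\int_IG'^2\Big)^{1/2}, \tag{3.3}$$
where all integrals are with respect to Lebesgue measure. To see this, rescale to $I=[0,\pi]$ and expand $h=\sum p_n\cos nx$ and $G=\sum q_n\sin nx$. The left side equals $\frac{\pi^2}4(\sum np_nq_n)^2$, which is at most
$$K\sum np_n^2\,\Big(\sum q_n^2\sum n^2q_n^2\Big)^{1/2}.$$
The formula of Douglas [4], applied to the even extension of $h$, states that
$$2\pi^2\sum np_n^2=\iint_{[-\pi,\pi]^2}\frac{(h(|x|)-h(|y|))^2}{|e^{\mathrm ix}-e^{\mathrm iy}|^2}\,dx\,dy .$$
On this square $|e^{\mathrm ix}-e^{\mathrm iy}|\ge\frac2\pi\big||x|-|y|\big|$, and (3.3) follows.

*Step 2: localization.* For $j\in\mathbb Z$, put
$$x_j=\operatorname{sign}(j)\sqrt{|j|},\qquad I_j=[x_{j-1},x_{j+1}],\qquad s_j=\sqrt{1+|j|}.$$
On $I_j$ the function $x^2$ varies by at most 2. Hence $\gamma$, $\sqrt{1+x^2}$, $\omega$ and $\sigma$ are comparable on $I_j$, with absolute constants, to their values $\gamma_j,s_j,\omega_j,\sigma_j$ at $x_j$. Since $|I_j|\asymp1/s_j$,
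$$\mathrm E[\omega^2]\le K\sum_j\min\Big\{\frac{\beta^2}{s_j\gamma_j},\,s_j\gamma_j\Big\}\le K\beta .$$
The last step sums two geometric series, using $s_{j+1}\gamma_{j+1}\le\sqrt{2/e}\,s_j\gamma_j$ for $j\ge0$.

Let $\eta_j$ be the piecewise linear hat functions on the nodes $x_j$. They sum to one and satisfy $|\eta_j'|\le Ks_j$. With $G_j=\eta_jY\gamma$, we have $\mathrm E[h'Y]=\sum_j\int h'G_j$. Define
$$\mathcal E_j=\iint_{I_j\times I_j}(Dh)^2\gamma(x)\gamma(v)\,dx\,dv+\int_{I_j}\frac{h^2\gamma}{1+x^2},\qquad a_j=\int_{I_j}Y^2\gamma,\qquad a_j'=\int_{I_j}Y'^2\gamma .$$
By (2.2), $\sum_j\mathcal E_j\le4\|Dh\|^2$. Also $\int G_j^2\le K\gamma_ja_j$ and $\int G_j'^2\le K\gamma_j(a_j'+s_j^2a_j)$. Integration by parts and (3.3) give, respectively,
$$\Big(\int h'G_j\Big)^2\le K\mathcal E_j\,(s_j^2a_j'+s_j^4a_j), \tag{3.4}$$
$$\Big(\int h'G_j\Big)^2\le K\mathcal E_j\,\gamma_j^{-1}\sqrt{a_j(a_j'+s_j^2a_j)}. \tag{3.5}$$

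*Step 3: summation.* We claim that
$$\Big(\int h'G_j\Big)^2\le K\mathcal E_j\Big(s_j^4a_j+\frac{\omega_j^2}{\beta^2\sigma_j}a_j+\sigma_ja_j'\Big).$$
If $a_j'\le s_j^2a_j$ or $\omega_j=s_j$, this follows from (3.4). Otherwise $\gamma_j^{-1}=\omega_j/\beta$, and the right side of (3.5) is at most $K\mathcal E_j(\omega_j/\beta)(a_ja_j')^{1/2}$. The claim then follows from the inequality of arithmetic and geometric means. Taking square roots and summing over $j$ by Cauchy–Schwarz proves (3.2). ∎

The test functions $Y$ will come from the Ornstein–Uhlenbeck solution of Stein's equation. The next lemma adapts the argument of Meckes [6, Lemma 2]. We solve the equation in the discarded variables only, but differentiate in all variables.

**Lemma 3.2.** *Let $f$ be 1-Lipschitz and let $P$ be an orthogonal projector. There is a Lipschitz field $X:\mathbb R^d\to\mathbb R^d$ with $PX=X$ such that*
$$\mathrm E[(f-F_P)g]=\mathrm E[X\cdot\nabla g]\quad\text{for all }g\in H^1.$$
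*It satisfies $\|X\|\le\|f-F_P\|$. Almost everywhere, $|X|\le1$ and $\sum_i|\partial_iX|^2\le\pi^2/4$.*

*Proof.* Let $y\sim\mathcal N(0,I_d)$ be independent of $z$, and put $z_\rho=Qz+\rho Pz+\sqrt{1-\rho^2}\,Py$. Define
$$X(z)=\int_0^1\frac{\mathrm E_y[f(z_\rho)Py]}{\sqrt{1-\rho^2}}\,d\rho=\int_0^1\mathrm E_y[P\nabla f(z_\rho)]\,d\rho .$$
The two expressions agree by Gaussian integration by parts. The first shows that $X$ is Lipschitz, and the second that $|X|\le1$.

Write $f=\sum_nf_n$, where $f_n$ has Hermite degree $n$ in $Pz$, so that $f_0=F_P$. Mehler's formula gives $X=\sum_{n\ge1}P\nabla f_n/n$. Since $\mathrm E[P\nabla f_n\cdot\nabla g]=n\,\mathrm E[f_ng]$, we obtain the stated identity, and $\|X\|^2=\sum_{n\ge1}\|f_n\|^2/n\le\|f-F_P\|^2$.

Let $\xi=(Q+\rho P)\nabla f(z_\rho)$, so that $|\xi|\le1$. For almost every $z$, dominated convergence gives
$$\partial_iX=\int_0^1(1-\rho^2)^{-1/2}\,\mathrm E_y[\xi_iPy]\,d\rho.$$
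By Bessel's inequality, $\sum_i|\mathrm E_y[\xi_iPy]|^2\le\mathrm E_y|\xi|^2\le1$. Minkowski's inequality now gives the last bound. ∎

We can now prove the main theorem. The choice $P=U_2U_2^T$ gives (1.2).

**Theorem 3.3.** *For every $L$-Lipschitz function $f$ and every orthogonal projector $P$ of rank $d-k$,*
$$\mathrm E[(F_P-f)^2]\le KL^2\,\Psi(\tau_P/L^2).$$

*Proof.* By scaling, take $L=1$. Write $t=\tau_P$ and $\varepsilon=\|f-F_P\|^2$. By (2.1), $\varepsilon\le1$, so we may assume that $t\le1$ and $\varepsilon>0$. Take $J=J_*$, with $\Pi$ as in Section 2.3 and $X$ as in Lemma 3.2.

*Step 1: separating the sources of error.* We have
$$\varepsilon=\mathrm E[(f-F_P)f]=\mathrm E[(f-F_P)(f-\Pi f)]+\mathrm E[X\cdot\nabla\Pi f],$$
where
$$\partial_i\Pi f=\Pi T_i+\begin{cases}\Pi(b_i-T_i),&i\notin J,\\ \Pi(m_i-T_i)+\partial_i\Pi h_i,&i\in J.\end{cases}$$
Since $X_i=X\cdot Pe_i$, we can write $X_i=\sqrt{P_{ii}}\,Y_i$, where $Y_i$ is the inner product of $X$ with a fixed unit vector. Therefore
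$$|Y_i|\le|X|,\qquad\sum_i(\partial_iY_i)^2\le\pi^2/4. \tag{3.6}$$
Lemma 2.1, together with $PX=X$ and $\|X\|^2\le\varepsilon$, gives
$$\mathrm E[X\cdot\Pi T]=\mathrm E[X\cdot\Pi PT]\le\sqrt{\varepsilon t},\qquad\sum_{i\notin J}\mathrm E[X_i\,\Pi(b_i-T_i)]\le\sqrt{5\varepsilon t},$$
$$\sum_{i\in J}\mathrm E[X_i\,\Pi(m_i-T_i)]\le\sqrt\varepsilon\sum_{i\in J}\sqrt{P_{ii}\delta_i}\le\sqrt{\varepsilon kt}.$$
Consequently
$$\varepsilon\le\sqrt\varepsilon\,\big(\|f-\Pi f\|+K\sqrt{kt}\big)+B,\qquad B=\sum_{i\in J}\sqrt{P_{ii}}\;\mathrm E[Y_i\,\partial_i\Pi h_i]. \tag{3.7}$$

*Step 2: bounding $B$.* For each $i\in J$, fix $z_{-i}$ and apply (3.1) or (3.2) in the variable $z_i$, with $h=\Pi h_i$ and $Y=Y_i$. Let $W_i$ be the expectation, over all of $z$, of the bracket on the right side of the inequality used. By (2.4), $\|D_i\Pi h_i\|^2\le2\delta_i$. Applying Cauchy–Schwarz over $z_{-i}$ and then over $i$, we obtain from (2.3)
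$$B^2\le Kt\sum_{i\in J}W_i .$$

Both brackets contain the term $(1+z_i^4)Y_i^2$. The sum $\sum_{i\in J}(1+z_i^4)$ has mean $4k$ and variance $96k$, and $\mathrm E|X|^4\le\mathrm E|X|^2\le\varepsilon$. These terms therefore contribute at most $4k\varepsilon+\sqrt{96k\varepsilon}$ to $\sum W_i$.

If we use (3.1) for every $i$, then by (3.6) the remaining terms contribute at most
$$K\,\mathrm E\max_{i\in J}(1+z_i^2)\le K\log2k.$$

Alternatively, use (3.2) for every $i$, with $A=\sum_{j\in J\setminus\{i\}}\omega(z_j)^2$. This is allowed because $A$ does not depend on $z_i$. Then $\sigma=\sum_{j\in J}\omega(z_j)^2$ is the same for all $i$. By (3.6), the remaining terms contribute at most
$$\beta^{-2}\,\mathrm E|X|^2+K\,\mathrm E\sigma\le\varepsilon/\beta^2+Kk\beta.$$
For $\beta=(\varepsilon/k)^{1/3}$ this is at most $Kk^{2/3}\varepsilon^{1/3}$.

The quantity $\sqrt{k\varepsilon}$ is at most $k\varepsilon+1$, and also at most $k^{2/3}\varepsilon^{1/3}$. Hence
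$$B^2\le Kt\big(k\varepsilon+\min\{\log2k,\ k^{2/3}\varepsilon^{1/3}\}\big).$$

*Step 3: solving for $\varepsilon$.* Substituting in (3.7) gives
$$\varepsilon\le\sqrt\varepsilon\,\|f-\Pi f\|+K\sqrt{\varepsilon kt}+K\sqrt t\,\min\{\sqrt{\log2k},\ k^{1/3}\varepsilon^{1/6}\}.$$
One of the three terms is at least $\varepsilon/3$. In each case,
$$\varepsilon\le K\big(\|f-\Pi f\|^2+kt+\min\{\sqrt{t\log2k},\ k^{2/5}t^{3/5}\}\big). \tag{3.8}$$
By (2.3), Lemma 2.2 applies with $\Delta=t$. Since $M\le K$ and $t\le1$,
$$\|f-\Pi f\|^2\le K\min\{t\log(e+d/t),\sqrt t\}\le K\min\{t\log d,\sqrt t\}+Kt^{3/5}.$$
The term $t^{3/5}$ is at most a constant times the minimum in (3.8), which completes the proof. ∎

**Remark 3.4.** Since $\Psi(t)\le K\sqrt{kt}$, Theorem 3.3 gives a bound independent of $d$:
$$\mathrm E[(F_{gas}-f)^2]\le KL\sqrt{k(\lambda_{k+1}+\dots+\lambda_d)}.$$
Because $C_{U_2}$ is unknown, the algorithm in [8] selects $k$ by a second simulation along the rotated axes. The bound above does not need that simulation.

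A better rate holds when the residuals $h_i$, $i\in J_*$, need no separate treatment. The next theorem does not assume that $f$ is continuous.

**Theorem 3.5.** *Suppose that $M<\infty$, and let $P$ be an orthogonal projector of rank $d-k$.*

*(a) If $\nu$ is the smallest nonzero diagonal entry of $P$, then*
$$\mathrm E[(F_P-f)^2]\le K\nu^{-1}\tau_P\log(e+dM^2/\tau_P).$$

*(b) The function $F^+=\mathrm E[f\mid Qz,\ (z_i)_{i\in J_*}]$, which depends on at most $2k$ linear combinations of the inputs, satisfies*
$$\mathrm E[(F^+-f)^2]\le K\tau_P\log(e+dM^2/\tau_P).$$

*Proof.* Given $J$, let $P'$ be the projector onto the vectors in the range of $P$ that vanish on $J$, and put $\Delta=\sum_{i\notin J}\delta_i$. Only derivatives in the variables outside $J$ enter (2.1) for $P'$ and $g=\Pi f$. Since $F_{P'}$ is the best approximation of $f$ by a function of $(I-P')z$,
$$\|f-F_{P'}\|\le\|f-\Pi f\|+\|P'\Pi b\|\le\|f-\Pi f\|+\|PT\|+\sqrt{5\Delta}.$$
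For (a), take $J=\{i:P_{ii}=0\}$, so that $P'=P$ and $\Delta\le\tau_P/\nu$. For (b), take $J=J_*$, so that $F_{P'}=F^+$ and $\Delta\le\tau_P$. In both cases the result follows from (2.3) and Lemma 2.2. ∎

**Remark 3.6.** The remainder $C_{U_2}$ has no prescribed sign, so (1.2) need not be smaller than (1.1) for each individual $f$. However, Theorem 3.5 also improves (1.1) in its own terms. In [8], the sum $\Gamma=\tau+C_{U_2}$ equals the sum of the last $d-k$ diagonal entries of the GAS matrix of $w\mapsto f(Uw)$. Part (a) applies to this function with $\nu=1$. Using $\log(e+x)\le\log(e/\epsilon)+\epsilon x$ and $\epsilon dM^2\le2\kappa_2$, we get
$$\mathrm E[(F_{gas}-f)^2]\le K\big((\tau+C_{U_2})\log(e/\epsilon)+\kappa_2\big).$$
In comparison, the factor in (1.1) satisfies $R^2\ge c(d+\log(1/\epsilon))$ for $\epsilon\le1/2$.

## 4. Estimation of the Global Active Subspace

Theorem 3.3 holds for every projector, so it also covers a computed orthogonal matrix $\hat U=[\hat U_1\ \hat U_2]$. As in [8], let
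$$\hat F_{mc}(z)=\frac1{N_1}\sum_{l=1}^{N_1}f(\hat U_1\hat U_1^Tz+\hat U_2u^{(l)}),$$
where the $u^{(l)}$ are standard normal, and $z$, $\hat U$ and the $u^{(l)}$ are independent. Let $\hat F_{sgt}$ be a surrogate with $\mathrm E[(\hat F_{sgt}-\hat F_{mc})^2]^{1/2}\le\kappa_1$. Let $\hat C$ be the average of $(Df)(Df)^T$ over $M_1$ independent samples of $z$, each paired with $M_2$ independent samples of $v$. Expectations in this section include all the sampling.

Part (b) below uses the trace comparison of Cui and Tong [3, Lemma 4.1], which needs no eigenvalue gap.

**Theorem 4.1.** *If $f$ is $L$-Lipschitz, then*
$$\mathrm E[(\hat F_{sgt}-f)^2]^{1/2}\le KL\,\Psi(\bar\tau/L^2)^{1/2}+\kappa_1$$
*in each of the following cases.*

*(a) The spectral norm of $U_1^T\hat U_2$ is at most $\epsilon$, and $\bar\tau=\tau+\epsilon^2(\lambda_1+\dots+\lambda_k)$.*

*(b) The columns of $\hat U_1$ are leading eigenvectors of $\hat C$, and $\bar\tau=\tau+(2k\,\mathrm E|Df|^4/M_1)^{1/2}$.*

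*Proof.* Let $\hat P=\hat U_2\hat U_2^T$ and $P=U_2U_2^T$. In case (a), $\tau_{\hat P}=\sum_j\lambda_j|\hat U_2^TUe_j|^2\le\bar\tau$.

In case (b), $\operatorname{tr}(\hat P\hat C)\le\operatorname{tr}(P\hat C)$. In terms of the Frobenius norm,
$$\tau_{\hat P}-\tau\le\operatorname{tr}\big((\hat P-P)(C-\hat C)\big)\le\sqrt{2k}\,\|C-\hat C\|_F.$$
The matrix $\hat C$ is an average of $M_1$ independent matrices with mean $C$, each with mean squared Frobenius norm at most $\mathrm E|Df|^4$. Hence $\mathrm E\tau_{\hat P}\le\bar\tau$ in this case too.

Conditioning on $\hat U$ and $\hat U_1^Tz$ gives
$$\mathrm E[(\hat F_{mc}-f)^2]=(1+1/N_1)\,\mathrm E[(F_{\hat P}-f)^2].$$
Since $\Psi$ is nondecreasing and concave, Theorem 3.3 and Jensen's inequality bound this by $KL^2\Psi(\bar\tau/L^2)$. The triangle inequality adds $\kappa_1$. ∎

## 5. Sharpness Results

We give one example for each of the three summands in $\Psi$. Fix $d\ge2k$ and $t>0$. Call $f$ *admissible* if it is $K$-Lipschitz and its GAS matrix satisfies $\lambda_k>\lambda_{k+1}$ and $\tau\le Kt$. The gap ensures that $F_{gas}$ is uniquely defined. Variables that an example does not use contribute zero rows and columns to $C$.

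Two of the examples use a function that oscillates only in the Gaussian tails.

**Lemma 5.1.** *Let $R\ge1$ and $p=\Pr(|z_1|>R)$. Suppose that $np\le1/4$ and $R^2\gamma(R)\le\theta\le1/R$. Define the 1-Lipschitz function*
$$g(x)=\theta\sin\Big(\big(\max_{i\le n}|x_i|-R\big)_+/\theta\Big),\qquad x\in\mathbb R^n.$$

*(a) For an absolute constant $K_0$, we have $\|D_ig\|^2\le\kappa:=K_0\,p\,\theta^2/R^2$.*

*(b) Let $(x_i,x_i')$, $i\le n$, be independent standard bivariate normal pairs with correlation $\rho\ge0$, where $1-\rho\asymp\theta^2$. Then $\mathrm E[(g(x)-g(x'))^2]\ge c\,np\,\theta^2$. In particular, $\operatorname{Var}g\ge c\,np\,\theta^2$.*

*Proof.* The difference $D_ig$ vanishes unless $|x_i|>R$ or $|v_i|>R$. By symmetry,
$$\|D_ig\|^2\le2\,\mathrm E\big[\mathbf 1_{\{|x_i|>R\}}\min\{1,4\theta^2/(v_i-x_i)^2\}\big].$$
Fix $x_i=s$ with $|s|>R$, and integrate over $v_i$.

- If $|v_i-s|\le1/|s|$, then $\gamma(v_i)\le e\gamma(s)$. This region contributes at most $8e\theta\gamma(s)$.
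- The region $|v_i|<|s|/2$ contributes at most $16\theta^2/s^2$.
- The rest contributes at most $4\theta^2s^2e^{-s^2/8}\le K\theta^2/s^2$.

Since $\gamma(s)\le\gamma(R)\le\theta/R^2$, this proves (a).

For (b), first let $n=1$ and condition on a value $x_1>R$. The variable $\xi=(x_1'-R)/\theta$ is normal, with mean $\mu\ge-(1-\rho)R/\theta\ge-K$ and variance $\asymp1$. Its density is therefore at least $c$ on $[\mu_+,\mu_++2\pi]$, where $g(x')=\theta\sin\xi$. The conditional mean of $(g(x)-g(x'))^2$ is thus at least $c\theta^2$, and the unconditional mean is at least $cp\theta^2$.

For general $n$, consider the $n$ disjoint events on which exactly one pair $(x_i,x_i')$ leaves $[-R,R]^2$. The other pairs all stay inside with probability at least $1-2np\ge1/2$. By independence, each event contributes at least half of the bound for $n=1$.

Finally, take $\rho=1-\theta^2$ and use $\mathrm E[(g(x)-g(x'))^2]\le4\operatorname{Var}g$. ∎

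Fix a small absolute constant $p_0\le1/4$, to be specified in Example 2, and define $R_n$ by $n\Pr(|z_1|>R_n)=p_0$. Then $R_n\ge1$ and $R_n^2\asymp\log2n$. Since $R^3\gamma(R)\le1$, the range for $\theta$ in Lemma 5.1 is never empty. Put
$$t_0=\min\{1/k,\ p_0R_k^{-6}\},$$
and note that $kt_0\ge c$.

### 5.1. Example 1: An Undetected Linear Trend

We construct an admissible function with error at least $c\min\{1,kt\}$. Let
$$\mu=\mathrm E[D\sin]=\int_0^1e^{-(s^2+(1-s)^2)/2}\,ds>e^{-1/2},\qquad\zeta(x)=\mu x-\sin x.$$
Then $\mathrm E[D\zeta]=0$, whereas $\mathrm E\zeta'=\mu-e^{-1/2}>0$. With $n=k+1$ and $\alpha=\min\{1,kt\}$, put
$$f_0=\sqrt{\alpha/n}\,\sum_{i\le n}\zeta(z_i).$$
This function is 2-Lipschitz. On the first $n$ coordinates, its GAS matrix is $(\alpha/n)\|D\zeta\|^2I_n$.

To separate the eigenvalues, let $q=\frac12\sum_{i<j\le n}(z_i-z_j)^2$. We have $\mathrm E[D_iq\mid z]=\frac{n-1}2z_i-\sum_{j\le n,\,j\ne i}z_j$, so $\mathrm E[D_iq\,D_jq]=-1$ for distinct $i,j\le n$. The function $w=\min\{q,m\}$ is Lipschitz and satisfies $|D_iw|\le|D_iq|$. By dominated convergence, its off-diagonal entries are also negative when $m$ is large.

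Let $f=f_0+\eta w$ with $\eta>0$. Since $f_0$ is odd and $w$ is even, the GAS matrices of $f_0$ and $\eta w$ add. The resulting $n\times n$ block has equal diagonal entries and equal negative off-diagonal entries. Its smallest eigenvalue is therefore simple, with eigenvector $u=n^{-1/2}(e_1+\dots+e_n)$.

For small $\eta$, the function $f$ is 3-Lipschitz and $\tau\le5\alpha/n\le5t$. Since $F_{gas}$ is independent of $u\cdot z$,
$$\|f-F_{gas}\|^2\ge(\mathrm E[f\,u\cdot z])^2=\alpha(\mathrm E\zeta')^2\ge c\min\{1,kt\}.$$

### 5.2. Example 2: A Slightly Tilted Subspace

For $t\le t_0$, we construct an admissible function with error at least $c\min\{k^{2/5}t^{3/5},\sqrt{t\log2k}\}$. Take $g$ and $\kappa$ from Lemma 5.1 with $n=k$ and $R\ge R_k$. Since $\theta\le1/R_1$, the choice of $p_0$ makes $\theta$ smaller than any prescribed absolute constant. For $x,y\in\mathbb R^k$, let
$$f(x,y)=g(x)+a\sum_{i\le k}|x_i-\theta y_i|,\qquad a=8\sqrt\kappa .$$
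This function is $K$-Lipschitz because $k\kappa\le K_0$.

*The subspace.* The function $f$ is invariant under permutations of the pairs $(x_i,y_i)$ and under a sign change of any one pair. Hence $C$ is block diagonal with $k$ identical $2\times2$ blocks. Denote their entries by $C_{xx},C_{xy},C_{yy}$.

For $\phi=|x_1-\theta y_1|$, we have $|D_{x_1}\phi|\le1$ and $|D_{y_1}\phi|\le\theta$. Dominated convergence gives
$$\lim_{\theta\to0}\theta^{-1}\mathrm E[D_{x_1}\phi\,D_{y_1}\phi]=-\mathrm E\Big[\frac{|v_1|-|x_1|}{v_1-x_1}\operatorname{sign}x_1\Big]=-\frac12,$$
where the last equality follows by symmetrizing in $(v_1,x_1)$. Take $\theta$ so small that the expression under the limit is at most $-3/8$ and $\theta^2\le1/32$. Since $\|D_ig\|\le a/8$,
$$\tfrac14a^2\theta\le-C_{xy}\le\tfrac98a^2\theta,\qquad C_{yy}\le a^2\theta^2,\qquad\tfrac1{16}a^2\le C_{xy}^2/C_{yy}\le C_{xx}\le2a^2 .$$
The two eigenvalues of a block are therefore distinct. The smaller is at most $C_{yy}$. Its eigenvector is $(\sin\vartheta,\cos\vartheta)$, where $\vartheta\in(0,\pi/4)$ and
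$$\tan2\vartheta=\frac{-2C_{xy}}{C_{xx}-C_{yy}}\in[\theta/4,\,72\theta].$$
Thus $\vartheta\asymp\theta$ and $\lambda_k>\lambda_{k+1}$, and
$$\tau\le ka^2\theta^2\le K\,kp\,\theta^4/R^2 .$$

*The error.* The active variables are $x_i\cos\vartheta-y_i\sin\vartheta$. Resampling the discarded variables produces a copy $x'$ of $x$ with correlation $\cos^2\vartheta$ in each coordinate. By Lemma 5.1(b), the mean squared error of $g$ for this subspace is
$$\tfrac12\mathrm E[(g(x)-g(x'))^2]\ge c\,kp\,\theta^2.$$
By (2.1), that of $f-g$ is at most $ka^2(\sin\vartheta-\theta\cos\vartheta)^2\le Kkp\,\theta^4$. For small $\theta$, the triangle inequality gives
$$\|f-F_{gas}\|^2\ge c\,kp\,\theta^2.$$
The constants in these two estimates do not depend on $p_0$, which we now fix.

*The parameters.* First keep $R=R_k$ and decrease $\theta$ from $1/R_k$ to $R_k^2\gamma(R_k)$. Then let $R\to\infty$ with $\theta=R^2\gamma(R)$. Along this path, $kp\,\theta^4/R^2$ moves continuously from $p_0R_k^{-6}$ to 0. At some point it equals $t$, and there $f$ is admissible.

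If this point lies on the first part of the path, then
$$kp\,\theta^2=R_k\sqrt{p_0t}\asymp\sqrt{t\log2k}.$$
If it lies on the second part, then $p\asymp\theta/R^3$, so $t\asymp k(\theta/R)^5$ and
$$kp\,\theta^2\asymp k(\theta/R)^3\asymp k^{2/5}t^{3/5}.$$

### 5.3. Example 3: Many Weak Inputs

For $t\le t_0$, we construct an admissible function with error at least $c\min\{t\log d,\sqrt t\}$. Let $n$ be the largest integer in $[1,d-k]$ with $tR_n^4\le1$. It exists because $t\le R_1^{-4}$. Either $n=d-k\ge d/2$ or $tR_{n+1}^4>1$, so
$$R_n^2\ge c\min\{\log d,\ t^{-1/2}\}.$$
Take $g$ and $\kappa$ from Lemma 5.1 with $R=R_n$ and $\theta=1/R$, so that $n\kappa R^4=K_0p_0$. For $x\in\mathbb R^n$ and $y\in\mathbb R^k$, let
$$f(x,y)=\sqrt t\,R^2\Big(g(x)+2\sqrt\kappa\sum_{i\le k}|y_i|\Big).$$
Its Lipschitz constant is at most $1+2\sqrt{K_0kt}\le K$.

Since $f$ is even in each variable, $C$ is diagonal. The entries for the $x_i$ are at most $tR^4\kappa$. Those for the $y_i$ are at least $2tR^4\kappa$, because the divided difference of $|\cdot|$ is $\pm1$ when its arguments have the same sign. The active variables are therefore $y_1,\dots,y_k$, and $\tau\le tR^4n\kappa\le Kt$. By Lemma 5.1(b),
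$$\|f-F_{gas}\|^2=tR^4\operatorname{Var}g\ge c\,tR^2\ge c\min\{t\log d,\sqrt t\}.$$

### 5.4. The Lower Bound

**Theorem 5.2.** *For all $k\ge1$, $d\ge2k$ and $t>0$, there is a bounded, infinitely differentiable, 1-Lipschitz function on $\mathbb R^d$ such that*
$$\lambda_k>\lambda_{k+1},\qquad\lambda_{k+1}+\dots+\lambda_d\le t,\qquad\mathrm E[(F_{gas}-f)^2]\ge c\,\Psi(t).$$

*Proof.* If $t>t_0$, Example 1 has error at least $c\ge c\Psi(t)$. If $t\le t_0$, the largest of the errors in Examples 1–3 is at least $c\Psi(t)$.

Truncate the chosen function at $\pm m$ and mollify it at scale $1/m$. This does not increase the Lipschitz constant, and the resulting functions converge pointwise as $m\to\infty$. Their GAS matrices converge by bounded convergence, and the projectors converge because $\lambda_k>\lambda_{k+1}$. The errors, which have the form $\frac12\mathrm E[(f(z)-f(Qz+Pv))^2]$, then converge by dominated convergence.

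For large $m$ we thus have a bounded smooth admissible function with error at least $c\Psi(t)$. Multiplying it by a small absolute constant completes the proof. ∎

## 6. Conclusions

For Lipschitz functions of Gaussian inputs, the discarded eigenvalues of the GAS matrix control the approximation error with no remainder term. When $d\ge2k$, Theorems 3.3 and 5.2 show that the worst error among $L$-Lipschitz functions with $\tau\le t$ is comparable to $L^2\Psi(t/L^2)$. In particular, the linear bound of the AS method does not carry over to the GAS method, even for two inputs. The exponent $3/5$ arises from subspaces that nearly contain a coordinate axis, and adding the $k$ coordinates with the largest $\delta_i$ restores a nearly linear bound. We have not optimized the absolute constants. Sharpness for $k>d/2$, and non-Gaussian inputs that are not first transformed to Gaussian ones, are not treated here.
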